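# Reward-Biased Maximum Likelihood with Optimal Regret on a Fixed Episode Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-biased maximum likelihood estimation (RBMLE) was introduced by Kumar and Becker (1982) to keep an adaptive controller from settling on an inferior policy. Mete et al. (2020) stated an $O(\log T)$ regret bound for an episodic version that changes its stationary policy only at times $\tau_1<\tau_2<\cdots$ fixed in advance. Their statement requires every policy to be irreducible, and their tuning uses the optimality gap and the smallest transition probability. The best coefficient $C(p)$ of $\log T$ is now known for communicating Markov decision processes, but the rules attaining it decide from the data when to change policy.

We determine the best coefficient on a fixed schedule. If $2\tau_k\le\tau_{k+1}$ and $\tau_{k+2}=O(\tau_k^\lambda)$, a modified RBMLE with no instance-dependent tuning has regret at most $\lambda C(p)\log T+O(1)$ in every communicating model with $C(p)>0$. When the zero transition probabilities are known, we prove that the optimal coefficient is exactly
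$$C(p)\,\limsup_{k\to\infty}\frac{\log\tau_{k+2}}{\log\tau_k}.$$
Thus doubling episodes lose nothing, and a factor $\lambda>1$ in regret corresponds to $(2+o(1))\log\log T/\log\lambda$ episodes. We also show that the stationary policies must be randomized. In particular, the theorem of Mete et al. does not hold as stated.

**Keywords:** Reinforcement Learning; Markov Decision Process; Adaptive Control; Limited Adaptivity

## 1. Introduction

Let a system move on a finite state set $X$ under actions from a finite set $U$. Taking action $u$ in state $x$ earns a known reward $r(x,u)\in[0,1]$ and leads to state $y$ with unknown probability $p(x,y,u)$. If $J^\star(p)$ is the optimal long-term average reward, the expected regret of a learning rule is
$$R_p(T):=TJ^\star(p)-\mathbb E_p\sum_{t=1}^T r(x(t),u(t)).\tag{1}$$
We ask how small it can be when the controller may replace its stationary policy only at times specified beforehand.

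The early approach to this learning problem was certainty equivalence, which acts optimally for the maximum likelihood estimate. Mandl (1974) proved it average-reward optimal under an identifiability condition. Without that condition, Borkar and Varaiya (1979) showed that only the transitions of the limiting policy are identified, and this policy may be inferior. Kumar and Becker (1982) removed the difficulty by using
$$\hat\theta(t)\in\arg\max_\theta\ f(J^\star(\theta))^{\alpha(t)}\prod_{s<t}\theta(x(s),x(s+1),u(s)),\tag{2}$$
with $f$ increasing and $\alpha(t)$ growing slowly. This is RBMLE.

Lai and Robbins (1985) found the optimal coefficient of $\log T$ in the regret of bandits. For ergodic controlled chains it was found by Burnetas and Katehakis (1997) and Graves and Lai (1997), and further optimal algorithms were given by Ok et al. (2018) and Pesquerel and Maillard (2022). Boone and Maillard (2025) identified the coefficient for communicating Markov decision processes (MDPs). Boone (2025) attained it, with a remainder $o(\log T)$ and with unknown rewards. None of these algorithms follows a sparse fixed schedule. UCRL2 (Jaksch et al., 2010) uses $O(\log T)$ episodes, but their lengths depend on the data and its bound does not have the optimal coefficient.

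Limited adaptivity has mostly been studied at the level of rates, both for bandits (Perchet et al., 2016; Gao et al., 2019) and for finite-horizon MDPs (Qiao et al., 2022; Zhang et al., 2022). The closest results on coefficients concern bandits. Jin et al. (2021) attain the optimal coefficient at unknown horizon with slightly more than order $\log\log T$ data-dependent batches, and show that $O(\log\log T)$ batches do not suffice. Ren et al. (2024) treat linear bandits with a known horizon.

The regret of RBMLE was analyzed for bandits by Liu et al. (2020) and for MDPs by Mete et al. (2020). The latter use one deterministic stationary policy in each episode, with episode $k$ of length $2^k$. They state a bound $c'\log T+c''$ for models in which every policy is irreducible. We keep their framework of fixed episodes and stationary policies. Our contributions are as follows.

1. We give a modified RBMLE for all communicating MDPs. It uses no knowledge of the gap, the smallest transition probability, or the supports. On doubling episodes its regret is at most $C(p)\log T+c''$ for all $T$, whenever the optimal coefficient $C(p)$ is positive (Theorem 6).
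2. Under known supports, as assumed by Mete et al., we find the optimal coefficient for every schedule that at least doubles. This gives the exact trade-off between regret and the number of episodes (Theorem 8 and Corollary 9).
3. We show that deterministic policies cannot give logarithmic regret on such a schedule (Proposition 10). Hence the algorithm of Mete et al. has to be modified.

The optimal coefficient compares times *two* episodes apart. The reason is that observations made in episode $k$ may leave the best policy in doubt. The controller discovers this at $\tau_{k+1}$, when it must already commit until $\tau_{k+2}$. The evidence held at $\tau_k$ must therefore be strong enough to last until $\tau_{k+2}$.

## 2. System Model

Write $Z=X\times U$, $z=(x,u)$, $z(t)=(x(t),u(t))$ and $\theta(z)=\{\theta(x,y,u)\}_{y\in X}$. Put $\|\theta-\theta'\|:=\max_z\|\theta(z)-\theta'(z)\|_1$. The initial state is arbitrary and fixed.

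**Assumption 1.** Nonempty sets $S(z)\subseteq X$ are known, and $\Theta$ consists of all $\theta$ with $\theta(z)$ supported in $S(z)$ for every $z$. The true model $p\in\Theta$ is *communicating*: each state can be reached from every other under some policy.

The choice $S(z)=X$ expresses no knowledge of the supports. We say that *the supports are known* if $S(z)=\operatorname{supp}p(z)$ for all $z$.

**Definition 1 (Flows and classes).** The set of *flows* of $\theta$ is
$$\mathcal M(\theta):=\Big\{\eta\in\mathbb R_+^Z:\ \sum_u\eta(y,u)=\sum_{x,u}\eta(x,u)\theta(x,y,u)\ \ \forall y\Big\}.$$
A *unit flow* has total mass one. A *class* is the set of pairs used by a deterministic stationary policy on one of its recurrent classes.

The unit flows form a polytope whose vertices are the stationary distributions of the classes. Indeed, the support of any nonzero flow contains a class, and a multiple of that class's distribution can be subtracted. The classes depend only on the zero pattern of $\theta$.

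For every $\theta\in\Theta$, let $J^\star(\theta)$ be the maximum of $\eta\cdot r$ over unit flows. It is upper semicontinuous in $\theta$, and for communicating $\theta$ it is the optimal average reward (Puterman, 1994). Linear programming duality gives
$$J^\star(\theta)=\min\{J:\ \exists h\in\mathbb R^X,\ J+h(x)\ge r(z)+\theta(z)\cdot h\ \ \forall z=(x,u)\}.\tag{3}$$

**Definition 2 (Gaps).** Let $Z^\star(\theta)$ be the union of the supports of the optimal unit flows. By strict complementarity (Goldman and Tucker, 1956), (3) has a solution $h_\theta$ such that
$$\Delta_\theta(z):=J^\star(\theta)+h_\theta(x)-r(z)-\theta(z)\cdot h_\theta\ \ge 0$$
vanishes exactly on $Z^\star(\theta)$. For $\theta=p$ we write $Z^\star$, $h$ and $\Delta$.

For $\eta\in\mathcal M(\theta)$ we have $\eta\cdot\Delta_\theta=\sum_z\eta(z)(J^\star(\theta)-r(z))$. Telescoping gives, for any learning rule,
$$\Big|R_\theta(T)-\mathbb E_\theta\sum_{t\le T}\Delta_\theta(z(t))\Big|\le\max h_\theta-\min h_\theta.\tag{4}$$

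**Definition 3 (Regret coefficient).** Let $I_q(\eta,\theta):=\sum_z\eta(z)KL(q(z),\theta(z))$, with $0\cdot\infty=0$. Define
$$B(p):=\{\theta\in\Theta:\ \theta(z)=p(z)\text{ on }Z^\star,\ \ p(z)\ll\theta(z)\ \forall z,\ \ J^\star(\theta)>J^\star(p)\},$$
$$C(p):=\inf\{\eta\cdot\Delta:\ \eta\in\mathcal M(p),\ I_p(\eta,\theta)\ge1\ \ \forall\theta\in B(p)\}.\tag{5}$$

This is the program of Boone and Maillard (2025), written for the present model class.

**Definition 4 (Schedule).** A *schedule* is a deterministic sequence of integers with $\tau_1=1$ and $\tau_{k+1}\ge2\tau_k$. Episode $k$ is $\mathcal E_k:=\{\tau_k,\dots,\tau_{k+1}-1\}$. A rule *follows the schedule* if throughout $\mathcal E_k$ it uses one stationary, possibly randomized, policy $\sigma_k$, chosen at time $\tau_k$.

The upper bound uses the following growth condition. The algorithm does not need to know $b$ or $\lambda$.

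**Assumption 2.** For some $b,\lambda\ge1$, we have $\tau_{k+2}\le b\tau_k^\lambda$ for all $k$.

Episodes of length $2^k$ satisfy this with $\lambda=1$.

## 3. The RBMLE-Based Learning Algorithm

Set
$$\alpha_k:=\Big(\Big\lceil\sqrt{\log\tau_{k+2}}\Big\rceil+1\Big)^2,\qquad \varepsilon_k:=\frac1{\log\alpha_k},\qquad d_k:=\alpha_{k+1}-\alpha_k.$$
Let $n_k(z)$ count the uses of $z$ before $\tau_k$, and put $m_k(z):=\min\{n_k(z),\alpha_k^2\}$. Let $\hat p_k(z)$ be the empirical distribution of the first $m_k(z)$ successors of $z$, or the uniform distribution on $S(z)$ if $m_k(z)=0$. Up to an additive constant, the negative log-likelihood of these observations is
$$L_k(\theta):=\sum_z m_k(z)KL(\hat p_k(z),\theta(z)).$$

The algorithm maintains a set $H_k\subseteq Z$ containing at most one pair per state, with $H_1=\emptyset$. The *incumbent* policy $\pi_k$ takes the action specified by $H_k$ where there is one, and a uniformly random action elsewhere. Let $\hat\mu_k$ be a stationary state-action distribution of $\pi_k$ under $\hat p_k$. All ties are broken by a fixed measurable rule.

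**The algorithm.** At time $\tau_k$:

(i) Compute the reward-biased estimate
$$\theta_k\in\arg\max_{\theta\in\Theta}\{\alpha_kf_k(J^\star(\theta))-L_k(\theta)\},\qquad f_k(J):=\mathbf 1\{J\ge\hat\mu_k\cdot r+5\varepsilon_k\}.\tag{6}$$

(ii) Find an *exploration flow* $\eta_k$ that minimizes $\sum_z\eta(z)(J^\star(\hat p_k)-r(z))$ subject to
$$\begin{gathered}\eta\in\mathcal M(\hat p_k),\qquad \varepsilon_k^2\le\eta(z)\le\varepsilon_k^{-4}\quad\forall z,\\ I_{\hat p_k}(\eta,\theta)\ge1+\varepsilon_k^2\quad\text{for all }\theta\in\Theta\text{ with }J^\star(\theta)\ge J^\star(\hat p_k)+\varepsilon_k.\end{gathered}\tag{7}$$

(iii) Declare the incumbent *confirmed* if all of the following hold:

- (a) $f_k(J^\star(\theta_k))=0$;
- (b) $m_k(z)\ge\alpha_k^{1/2}$ for all $z$, and $m_k(z)\ge\alpha_k^{3/2}$ on the support of $\hat\mu_k$;
- (c) the constraints (7) are feasible.

(iv) If it is confirmed, set $H_{k+1}=H_k$. Use $\sigma_k=\pi_k$ when $d_k=0$. When $d_k>0$, use
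$$\sigma_k(u\mid x)=\frac{\nu_k(x,u)}{\sum_{u'}\nu_k(x,u')},\qquad\nu_k:=|\mathcal E_k|\hat\mu_k+d_k\eta_k.\tag{8}$$

(v) Otherwise, run a *repair episode*. At each step take a uniformly random action with probability $\gamma_k:=\min\{1/2,\alpha_k^3/|\mathcal E_k|\}$, and follow $\pi_k$ with the remaining probability. At the end, let $H_{k+1}$ be an optimal class of $\hat p_{k+1}$ if every pair has been tried. If some pair has not, set $H_{k+1}=H_k$.

The extrema in (i) and (ii) are attained, by semicontinuity and compactness, whenever the feasible set is nonempty.

**An index description of the test.** Define
$$\Gamma_k:=\inf\{L_k(\theta):\ \theta\in\Theta,\ f_k(J^\star(\theta))=1\}.$$
Since $L_k\ge0$ and $L_k(\hat p_k)=0$,
$$\Gamma_k>\alpha_k\ \Longrightarrow\ \text{(a)}\ \Longrightarrow\ \Gamma_k\ge\alpha_k.\tag{9}$$

The algorithm departs from (2) in two ways: the bias is a step function, and the biased estimate is used to test the incumbent. Combining a likelihood test with an estimated optimal allocation goes back to Graves and Lai (1997). Boone (2025) uses a regularized version of (5), and Lattimore and Szepesvári (2017) use a recovery phase after a failed test.

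The features specific to a fixed schedule are the look-ahead in $\alpha_k$, the mixture (8), and the form of the repair. A repair episode keeps using the old incumbent, which was certified one episode earlier.

## 4. Preliminary Results

Assumptions 1 and 2 hold in this section and the next. Positive constants $c$, constants in $O(\cdot)$, and the meaning of "large $k$" may depend on the model and the schedule, but not on $k$, $T$ or the history. Proofs of the lemmas are in the appendices.

**Lemma 1.** *The infimum (5) is finite and attained. It is positive if and only if $B(p)\ne\emptyset$.*

The definition of $\alpha_k$ gives
$$\log\tau_{k+2}+\sqrt{\alpha_k}\le\alpha_k\le\lambda\log\tau_k+O(\sqrt{\alpha_k}),\qquad\alpha_k\ge k\log2,\qquad\alpha_{k+1}=O(\alpha_k).\tag{10}$$
Each $\alpha_k$ is a perfect square. Hence $d_k>0$ implies $d_k\ge\sqrt{\alpha_k}$, and this happens for at most $\sqrt{\alpha_{K+1}}$ indices $k\le K$.

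Call a sequence *negligible* if it is $O(\alpha_k^{-m})$ for every $m$. Such a sequence remains summable after multiplication by any power of $\alpha_k$. By (10), $1/|\mathcal E_k|$ is negligible.

We say that $q(z)$ is *$\delta$-close* to $p(z)$ if $|q(x,y,u)-p(x,y,u)|\le\delta\,p(x,y,u)$ for all $y$. We say that $q$ is $\delta$-close to $p$ if this holds for every $z$. Put $\delta_k:=\alpha_k^{-1/8}$, which is $o(\varepsilon_k^m)$ for every $m$.

The next lemma shows that an accurate estimate yields an exploration flow that is both cheap and informative. The slack $\varepsilon_k$ in (7) saves more than the regularization costs when $C(p)>0$.

**Lemma 2.** *There is $s_0>0$ such that the following holds for large $k$. If $\hat p_k$ is $\delta_k$-close to $p$, then (7) is feasible and*
$$\eta_k\cdot\Delta\le(1-s_0\varepsilon_k)C(p)+O(\varepsilon_k^2).$$
*Moreover, $I_p(\eta_k,\theta)\ge1+\varepsilon_k^2/2$ whenever $J^\star(\theta)\ge J^\star(p)+2\varepsilon_k$.*

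The states of $H_k$ can reach one another through pairs of $H_k$, since the required transitions have been observed. Every other state leads to them under uniformly random actions. Thus $\pi_k$ has a single recurrent class under $p$, and this is also true when $H_k=\emptyset$.

Let $\mu_k$ be the stationary distribution of $\pi_k$ under $p$. Call $\pi_k$ *optimal* if $\mu_k\cdot r=J^\star(p)$. Only finitely many incumbents are possible, so the positive entries of $\mu_k$ are bounded below. We call episode $k$

- *sound* if $\pi_k$ is optimal and, in case it is confirmed, $\mu_k/2\le\hat\mu_k\le2\mu_k$;
- *regular* if $\pi_k$ is confirmed and $\hat p_k$ is $\delta_k$-close to $p$.

Both properties are determined by the history at $\tau_k$. Let $v_k(z)$ count the uses of $z$ in episode $k$.

**Lemma 3.** *For large $k$, the following hold conditionally on the history at $\tau_k$.*

*(i) In a repair episode, $v_k(z)\ge\alpha_k^2$ for all $z$, except with probability $O(e^{-\alpha_k^2})$.*

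*(ii) In a regular episode, except with negligible probability, $v_k\ge(1-3\varepsilon_k^3)d_k\eta_k$ entrywise and $v_k(z)\ge\alpha_k^2$ on the support of $\mu_k$.*

*(iii) In a sound and regular episode, the expected sum of $\Delta$ over the first $n\le|\mathcal E_k|$ steps is at most*
$$(1+O(\delta_k))\frac{n}{|\mathcal E_k|}\,d_k\,\eta_k\cdot\Delta+O(\varepsilon_k^{-6|X|}).$$

*(iv) In any sound episode, the expected sum of $\Delta$ is $O(\alpha_k^4)$.*

An unsound episode can cost as much as its length, so it must be very unlikely. A sound episode that is not regular is much cheaper, and a weaker probability bound suffices.

**Lemma 4.** *The sequence $\tau_{k+1}\,\mathbb P(\text{episode }k\text{ is not sound})$ is negligible.*

**Lemma 5.** *The sequence $\mathbb P(\text{episode }k\text{ is not regular})$ is negligible.*

## 5. Regret Analysis

By (4), the regret is, up to a constant, the sum over episodes of the expected accumulated gaps. Sorting the episodes by the properties above gives the main result.

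**Theorem 6.** *Under Assumptions 1 and 2, if $C(p)>0$, the algorithm of Section 3 satisfies*
$$R_p(T)\le\lambda\,C(p)\log T+c''\qquad\text{for all }T\ge1,$$
*where $c''$ depends on the model and the schedule but not on $T$. If $C(p)=0$, then $R_p(T)=o(\log T)$.*

*Proof.* Let $T\in\mathcal E_K$ be large. By (10), $\log T\le\alpha_K=O(\log T)$. Put $w:=(T+1-\tau_K)/|\mathcal E_K|$, and let $w_k:=1$ for $k<K$ and $w_K:=w$. Any fixed number of initial episodes contributes $O(1)$. The remaining episodes are of four kinds.

*(i) Unsound episodes.* By Lemma 4, these contribute at most
$$\max_z\Delta(z)\sum_k\tau_{k+1}\,\mathbb P(\text{episode }k\text{ is not sound})=O(1).$$

*(ii) Sound episodes that are not regular.* By Lemmas 3(iv) and 5, these contribute at most
$$\sum_kO(\alpha_k^4)\,\mathbb P(\text{episode }k\text{ is not regular})=O(1).$$

*(iii) Sound, regular episodes with $d_k=0$.* In a maximal run of consecutive such episodes, one optimal incumbent is used throughout. The run begins and ends at stopping times. Its expected cost is therefore at most that of using this incumbent forever. That cost is $O(1)$, because $\Delta$ vanishes on the incumbent's recurrent pairs.

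The number of runs is at most one more than the number of episodes of the other kinds. By Lemmas 4 and 5, its expectation is at most $O(1)+\sqrt{\alpha_{K+1}}$. The total contribution is $O(\sqrt{\alpha_K})$.

*(iv) Sound, regular episodes with $d_k>0$.* By Lemmas 2 and 3(iii), these contribute at most
$$\sum_{k\le K}w_kd_kC_k+O\big(\sqrt{\alpha_K}\,\varepsilon_K^{-6|X|}\big),\qquad C_k:=(1-s_0\varepsilon_k)C(p)+O(\varepsilon_k^2).$$
By (10) and concavity of the logarithm,
$$\sum_{k\le K}w_kd_k\le(1-w)\alpha_K+w\alpha_{K+1}\le\lambda\log(T+1)+O(\sqrt{\alpha_K}).$$

If $C(p)=0$, then $C_k\to0$, and the four contributions total $o(\log T)$. If $C(p)>0$, there is a fixed $k_0$ such that $C_k\le(1-s_0\varepsilon_K/2)C(p)$ for $k_0\le k\le K$. Consequently
$$R_p(T)\le\lambda C(p)\log T-c\,\frac{\log T}{\log\log T}+O\big((\log T)^{2/3}\big).$$
This is at most $\lambda C(p)\log T$ for large $T$, and $c''$ covers the finitely many other values of $T$. ∎

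## 6. Lower Bounds

A rule is *uniformly good* if $R_\theta(T)=o(T^a)$ for every $a>0$ and every communicating $\theta\in\Theta$. Theorem 6 shows that our algorithm is uniformly good. In this section Assumption 2 is dropped, and
$$\Lambda:=\limsup_{k\to\infty}\frac{\log\tau_{k+2}}{\log\tau_k}\in[1,\infty].$$

The usual change of measure requires information $\log\tau_k$ by time $\tau_k$. On a fixed schedule the requirement is stronger.

**Lemma 7.** *Suppose the supports are known. If a uniformly good rule follows the schedule and has $R_p(T)=O(\log T)$, then*
$$\liminf_{k\to\infty}\frac{I_p(\mathbb E_pn_k,\theta)}{\log\tau_{k+2}}\ge1\qquad\text{for every }\theta\in B(p).$$

**Theorem 8.** *Suppose the supports are known and $C(p)>0$. Every uniformly good rule that follows the schedule satisfies*
$$\limsup_{T\to\infty}\frac{R_p(T)}{\log T}\ge\Lambda\,C(p).$$
*If $\Lambda<\infty$, the algorithm of Section 3 attains equality.*

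*Proof.* We may assume $R_p(T)=O(\log T)$. Stop the rule at $\tau_k$, and continue with uniformly random actions until the initial state is reached. The expected counts along this closed trajectory form a flow $\eta^{(k)}\in\mathcal M(p)$, with $\eta^{(k)}=\mathbb E_pn_k+O(1)$. By (4),
$$\eta^{(k)}\cdot\Delta=R_p(\tau_k-1)+O(1).$$

The objective and the information constraints in (5) involve only the coordinates outside $Z^\star$. On these coordinates $\eta^{(k)}/\log\tau_{k+2}$ is bounded. Each limit point lies in the projection of $\mathcal M(p)$, which is a closed polyhedral cone. By Lemma 7 it satisfies every information constraint. Hence
$$\liminf_{k\to\infty}\frac{R_p(\tau_k-1)}{\log\tau_{k+2}}\ge C(p),$$
which gives the lower bound.

If $\Lambda<\infty$, then Assumption 2 holds for every $\lambda>\Lambda$, and Theorem 6 gives equality. ∎

Let $K(T)$ be the number of episodes begun by time $T$.

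**Corollary 9.** *Suppose the supports are known and $C(p)>0$, and consider uniformly good rules that follow a schedule.*

*(i) For $\lambda>1$, regret at most $\lambda C(p)\log T+O(1)$ is attainable with*
$$K(T)=\frac{2+o(1)}{\log\lambda}\log\log T.$$
*Every rule with $\limsup R_p(T)/\log T\le\lambda C(p)$ has $K(T)\ge(2-o(1))\log\log T/\log\lambda$.*

*(ii) The coefficient $C(p)$ is attainable on a schedule if and only if $\log\tau_{k+1}/\log\tau_k\to1$. In particular, $O(g(T)\log\log T)$ episodes suffice for every nondecreasing unbounded $g\ge1$, while $O(\log\log T)$ episodes do not.*

*Proof.* For (i), apply Theorem 6 with $\tau_{k+1}=\lceil2\tau_k^{\sqrt\lambda}\rceil$. Conversely, Theorem 8 forces $\Lambda\le\lambda$, so $\log\log\tau_k\le\frac k2(\log\lambda+o(1))$.

The condition in (ii) is equivalent to $\Lambda=1$. The schedule $\tau_{k+1}=\lceil2\tau_k^{1+1/g(\tau_k)}\rceil$ satisfies it and has the stated number of episodes. The last claim follows from (i) by letting $\lambda\downarrow1$. ∎

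We next show that randomized policies cannot be avoided.

**Proposition 10.** *Suppose every stationary policy is irreducible under $p$, and let $\theta\in B(p)$. A rule that follows a schedule using only deterministic stationary policies cannot have regret $O(T/\log^2T)$ under both $p$ and $\theta$.*

*Proof.* Suppose the bound holds under $p$. A suboptimal deterministic policy accumulates expected gaps at least $c|\mathcal E_k|-O(1)$ in episode $k$, and $|\mathcal E_k|\ge\tau_{k+1}/2$. By (4),
$$\mathbb P_p(\sigma_k\text{ is suboptimal})=O(1/\log^2\tau_{k+1})=O(k^{-2}).$$
So for some $k_0$, the event that $\sigma_k$ is optimal for $p$ for all $k\ge k_0$ has positive probability under $p$.

On this event, irreducibility implies that only pairs in $Z^\star$ are used from $\tau_{k_0}$ onward. The two models agree on those pairs, and $p(z)\ll\theta(z)$ on the others. The event therefore has positive probability under $\theta$ as well. Under $\theta$, these policies still earn $J^\star(p)<J^\star(\theta)$, so the regret is linear. ∎

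For an example, take $X=\{0,1\}$, $U=\{1,2\}$ and $r(x,u)=x$. From either state, action 1 leads to state 1 with probability $1/2$. Action 2 does so with probability $1/4$ under $p$ and $3/4$ under $\theta$.

One sufficiently large bias constant meets the tuning condition of Mete et al. (2020) for both models. Their main theorem therefore cannot hold for the stated algorithm. Its proof takes a bound on a visit count at the start of a suboptimal episode and uses it at time $T$, omitting the visits made during that episode. Their simulations use data-dependent episode lengths, to which Proposition 10 does not apply.

## 7. Concluding Remarks

Reward biasing guards against a better model that the data have not yet excluded. On a fixed schedule, the appropriate bias at time $\tau_k$ is asymptotic to $\log\tau_{k+2}$. With this bias and a suitably randomized stationary policy, the optimal regret coefficient is attained using very few policy changes.

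The results have several limitations. The constant $c''$ is not uniform over models, and we make no minimax claim. We give no efficient method for solving (6) and (7). Rewards are assumed known. Finally, Theorem 6 allows unknown supports, but the factor $\Lambda$ is proved necessary only for known supports and deterministic schedules.

## Appendix A. Proof of Lemma 1

If $B(p)=\emptyset$, the zero flow is optimal. Otherwise let $\theta\in B(p)$. The pair $(J^\star(p),h)$ is infeasible in (3) for $\theta$, so $(\theta(z)-p(z))\cdot h>\Delta(z)$ for some $z\notin Z^\star$. By Pinsker's inequality, $KL(p(z),\theta(z))\ge c$ at that pair, with $c$ independent of $\theta$.

The stationary distribution $\mu^\circ$ of the uniformly random policy under $p$ has full support. A large multiple of it is therefore feasible in (5).

Project $\mathcal M(p)$ onto the coordinates outside $Z^\star$. The image is a closed polyhedral cone, the information constraints are closed half-spaces, and the objective has strictly positive coefficients. Hence the minimum is attained. It is positive because the zero vector is infeasible. ∎

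## Appendix B. Proof of Lemma 2

We drop the index $k$ from $\varepsilon_k$, $\delta_k$ and $\hat p_k$. The auxiliary Lemmas 11–15 are in Appendix G.

*(i) A comparison flow.* Let $\eta^\star$ solve (5). Let $\mu^\star$ be an optimal unit flow with support $Z^\star$, and let $\mu^\circ$ be as in Appendix A. With $D$ from Lemma 13, put $s:=\varepsilon/(8D)$ and
$$\bar\eta:=(1-s/2)\,\eta^\star+\frac{2\varepsilon^2}{\min_z\mu^\circ(z)}\,\mu^\circ+\varepsilon^{-3}\mu^\star\ \in\mathcal M(p).$$
Then $2\varepsilon^2\le\bar\eta(z)=O(\varepsilon^{-3})$ and $\bar\eta\cdot\Delta=(1-s/2)C(p)+O(\varepsilon^2)$. We claim that
$$J^\star(\theta)\ge J^\star(p)+\varepsilon/2\quad\Longrightarrow\quad I_p(\bar\eta,\theta)\ge1+s/2.\tag{11}$$

We may suppose $I_p(\bar\eta,\theta)\le2$. Pinsker's inequality then gives $\|\theta(z)-p(z)\|_1=O(\varepsilon^{3/2})$ on $Z^\star$. Define $\theta'(z):=p(z)$ on $Z^\star$, and $\theta'(z):=(1-s)\theta(z)+sp(z)$ elsewhere. For large $k$, $\|\theta-\theta'\|\le2s$.

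Lemma 13 gives $\theta''$ with $\theta''(z)\in\{p(z),\theta'(z)\}$ and $J^\star(\theta'')\ge J^\star(p)+\varepsilon/4$. Thus $\theta''\in B(p)$. By convexity of the divergence,
$$1\le I_p(\eta^\star,\theta'')\le I_p(\eta^\star,\theta')\le(1-s)\,I_p(\eta^\star,\theta).$$
So $I_p(\bar\eta,\theta)\ge(1-s/2)/(1-s)\ge1+s/2$, which proves (11).

*(ii) Feasibility.* Let $\eta'\in\mathcal M(\hat p)$ have the same total mass and the same conditional action probabilities as $\bar\eta$. By Lemma 11, $\eta'=(1+O(\delta))\bar\eta$ entrywise. In particular $\varepsilon^2\le\eta'(z)\le\varepsilon^{-4}$.

Applying Lemma 11 to each class gives $J^\star(\hat p)=J^\star(p)+O(\delta)$. Hence (11) applies to every $\theta$ appearing in (7). For such $\theta$, Lemma 12 yields
$$I_{\hat p}(\eta',\theta)\ge(1-O(\delta))(1+s/2)-O(\delta\varepsilon^{-4})\ge1+\varepsilon^2.$$
So $\eta'$ is feasible.

*(iii) Cost and information.* For any feasible $\eta$, the flow equations give
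$$\sum_z\eta(z)\big(J^\star(\hat p)-r(z)\big)=\sum_z\eta(z)\big(J^\star(\hat p)+h(x)-r(z)-\hat p(z)\cdot h\big)=\eta\cdot\Delta+O(\delta\varepsilon^{-4}).$$
Comparing $\eta_k$ with $\eta'$ proves the cost bound, with $s_0=1/(16D)$.

Finally, if $J^\star(\theta)\ge J^\star(p)+2\varepsilon$, then $\theta$ appears in (7). Lemma 12 gives
$$I_p(\eta_k,\theta)\ge\frac{1+\varepsilon^2-O(\delta\varepsilon^{-4})}{1+\delta}\ge1+\varepsilon^2/2.\qquad∎$$

## Appendix C. Proof of Lemma 3

*(i)* Fix a starting state and a target pair $(x',u')$. Take a shortest path to $x'$ in the transition graph of $p$. If it meets the states of $H_k$, replace the part between its first and last such state by a shortest path using pairs of $H_k$. Then append the action $u'$.

This path has at most $2|X|$ actions. The action at its last state in $H_k$ has probability at least $\gamma_k/|U|$, and every other action has probability at least $1/(2|U|)$. Each block of $2|X|$ steps therefore uses the target pair with conditional probability at least $c\gamma_k$.

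For large $k$, it follows that $v_k(x',u')$ stochastically dominates a binomial variable with mean at least $c\alpha_k^3$. Chernoff's bound proves (i).

*(ii)* In a regular episode, $\hat p_k$ and $p$ have the same zero pattern, and $\hat\mu_k=(1+O(\delta_k))\mu_k$ by Lemma 11. Define $\nu_k$ by (8) also when $d_k=0$. Its total mass is $(1+O(\delta_k))|\mathcal E_k|$, and its normalization is the unique stationary distribution of $\sigma_k$ under $\hat p_k$. By Lemma 11, the stationary distribution $\rho_k$ of $\sigma_k$ under $p$ satisfies
$$|\mathcal E_k|\,\rho_k(z)=(1+O(\delta_k))\,\nu_k(z)\qquad\text{for all }z.\tag{12}$$

Let $Y$ be the set of recurrent states of $\pi_k$ under $p$, and fix $x_0\in Y$. Suppose $d_k>0$. Outside $Y$, the policy $\sigma_k$ gives every action probability at least $\varepsilon_k^6/|U|$. Inside $Y$, it gives probability at least $c$ to every action used by $\pi_k$. From any state, $x_0$ is therefore reached within $2|X|$ steps with probability at least $c\varepsilon_k^{6|X|}$.

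Thus Lemma 14 applies with $W=O(\varepsilon_k^{-6|X|})$. When $d_k=0$, it applies with $W=O(1)$.

Every positive entry of $\nu_k$ is at least $\min\{c|\mathcal E_k|,\sqrt{\alpha_k}\,\varepsilon_k^2\}$. Taking $\gamma=\varepsilon_k^3$ in Lemma 14 and using (12), we obtain $v_k\ge(1-3\varepsilon_k^3)\nu_k$ except with negligible probability. Both assertions follow.

*(iii)* Here $\hat\mu_k$ is supported in $Z^\star$, so $\nu_k\cdot\Delta=d_k\,\eta_k\cdot\Delta$. Now use (12) and the expectation bound in Lemma 14.

*(iv)* Define $Y$ as above. In a sound episode, the pairs in the support of $\mu_k$ have zero gap and keep the state in $Y$. From a state in $Y$, a pair outside this support is used with probability $O(\alpha_k^3/|\mathcal E_k|)$. For a repair episode this is immediate. Under (8), it follows from $\hat\mu_k\ge\mu_k/2$ and $d_k\varepsilon_k^{-4}=O(\alpha_k^3)$.

Outside $Y$, either $\sigma_k\ge\pi_k/2$, or every action has probability at least $\varepsilon_k^6/|U|$. In both cases the expected time to enter $Y$ is $O(\varepsilon_k^{-6|X|})=O(\alpha_k)$. So there are $O(\alpha_k^3)$ excursions in expectation, counting an initial one, and each has expected cost $O(\alpha_k)$. ∎

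## Appendix D. Proof of Lemma 4

Realize the process by giving each pair $z$ its own independent sequence of i.i.d. successors with law $p(z)$. Let $\mathcal G(n,\delta)$ be the event that, for every $z$ and every $m\ge n$, the empirical distribution of the first $m$ successors is $\delta$-close to $p(z)$. Hoeffding's inequality and summation over $m$ give, for $\delta\le1$,
$$\mathbb P(\mathcal G(n,\delta)^c)=O\big(\delta^{-2}e^{-cn\delta^2}\big).\tag{13}$$

Choose $\Delta_0>0$ such that every suboptimal class of $p$, and every possible suboptimal incumbent, has reward at most $J^\star(p)-\Delta_0$. By Lemma 11 there is $\delta_0\in(0,1/2)$ such that a $\delta_0$-close perturbation changes stationary probabilities by at most a factor 2, and average rewards by less than $\Delta_0/2$. We work on $\mathcal G(\alpha_k^{3/2},\delta_0)$, whose complement has probability $O(e^{-c\alpha_k^{3/2}})$.

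Suppose episode $k$ is a repair episode. By Lemma 3(i), except with probability $O(e^{-\alpha_k^2})$, we have $m_{k+1}(z)\ge\alpha_k^2$ for all $z$. Then $\hat p_{k+1}$ is $\delta_0$-close to $p$. So $H_{k+1}$ is an optimal class of $p$, and $\pi_{k+1}$ is optimal.

Suppose instead that $\pi_k$ is confirmed, so that $\pi_{k+1}=\pi_k$. By condition (b), $\hat p_k(z)$ is $\delta_0$-close to $p(z)$ on the support of $\hat\mu_k$. This support is a union of recurrent classes of $\pi_k$ under $\hat p_k$. The zero patterns agree there, so these are recurrent classes under $p$ as well, and under $p$ there is only one. Applying Lemma 11 on it gives
$$\mu_k/2\le\hat\mu_k\le2\mu_k,\qquad\hat\mu_k\cdot r<\mu_k\cdot r+\Delta_0/2.$$

If $\pi_k$ is suboptimal and $k$ is large, it follows that $f_k(J^\star(p))=1$. By (9), confirmation then requires $L_k(p)\ge\alpha_k$.

There are at most $(\alpha_k^2+1)^{|X||Z|}$ possible arrays of retained transition counts. Consider one with sample sizes $m(z)$ and empirical distributions $q(z)$. By the method of types, the corresponding initial segments of the successor sequences produce it with probability at most $\exp\{-\sum_zm(z)KL(q(z),p(z))\}$. Hence
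$$\mathbb P(L_k(p)\ge\alpha_k)\le(\alpha_k^2+1)^{|X||Z|}e^{-\alpha_k}.$$

By (10), $\tau_{k+2}\le e^{\alpha_k-\sqrt{\alpha_k}}$. All three exceptional probabilities thus remain negligible after multiplication by $\tau_{k+2}$. Outside the exceptional events, $\pi_{k+1}$ is optimal, and $\hat\mu_k$ satisfies the required bounds if $\pi_k$ is confirmed. Applying this at indices $k-1$ and $k$ proves the lemma. ∎

## Appendix E. Proof of Lemma 5

Let $\mathcal G_k:=\mathcal G(\sqrt{\alpha_k},\delta_k)$. By (13), its complement has negligible probability. On $\mathcal G_k$, episode $k$ is either regular or a repair episode.

*(i) Each episode supplies information.* Call episode $j$ *productive* if there is $\xi_j\in[\varepsilon_j^2/2,\varepsilon_j^{-4}]^Z$ such that $v_j\ge d_j\xi_j$ and
$$I_p(\xi_j,\theta)\ge1+\varepsilon_j^2/3\qquad\text{whenever }J^\star(\theta)\ge J^\star(p)+2\varepsilon_j.$$
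We claim that this holds except with negligible probability.

For a regular episode, take $\xi_j=(1-3\varepsilon_j^3)\eta_j$ and use Lemmas 2 and 3(ii).

For a repair episode, take $\xi_j\equiv\varepsilon_j^{-4}$. Lemma 3(i) gives $v_j\ge\alpha_j^2\ge d_j\xi_j$ for large $j$. For each relevant $\theta$, Lemma 13 gives $\|\theta-p\|\ge2\varepsilon_j/D$. Pinsker's inequality then gives $I_p(\xi_j,\theta)\ge2/(D\varepsilon_j)^2\ge2$.

*(ii) Accumulation.* Let $k$ be large, and let $j_0$ be the first index with $\alpha_{j_0}\ge\sqrt{\alpha_k}$. By (10), $\alpha_{j_0}=O(\sqrt{\alpha_k})$ and $j_0<k$. Also, $\varepsilon_k\le\varepsilon_j\le2\varepsilon_k$ for $j_0\le j<k$. Since $k=O(\alpha_k)$, a union bound shows that all of the following hold except with negligible probability:

- every episode $j$ with $j_0\le j<k$ is productive;
- $\mathcal G_k$ occurs;
- $\pi_k$ is optimal, by Lemma 4;
- $v_{k-1}(z)\ge\alpha_{k-1}^2$ on the support of $\mu_k$, by Lemma 3(i) and (ii).

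Assume these, and put $\zeta:=\sum_{j_0\le j<k}d_j\xi_j$. Then $\zeta\le n_k$, and for every $z$,
$$\sqrt{\alpha_k}\le(\alpha_k-\alpha_{j_0})\,\varepsilon_k^2/2\le\zeta(z)\le\alpha_k\varepsilon_k^{-4}\le\alpha_k^2.$$
Thus $m_k\ge\zeta\ge\sqrt{\alpha_k}$, and $\hat p_k$ is $\delta_k$-close to $p$. Lemma 2 gives condition (c). Condition (b) holds because $\hat\mu_k$ and $\mu_k$ have the same support and $\alpha_{k-1}^2\ge\alpha_k^{3/2}$.

*(iii) The test passes.* We have $\hat\mu_k\cdot r=J^\star(p)+O(\delta_k)$. So $f_k(J^\star(\theta))=1$ implies
$$J^\star(\theta)\ge J^\star(p)+4\varepsilon_k\ge J^\star(p)+2\varepsilon_j\qquad(j_0\le j<k).$$
Uniformly over such $\theta$, Lemma 12 gives
$$L_k(\theta)\ge I_{\hat p_k}(\zeta,\theta)\ge(1-\delta_k)(\alpha_k-\alpha_{j_0})(1+\varepsilon_k^2/3)-O(\delta_k\alpha_k\varepsilon_k^{-4})\ge(1+\varepsilon_k^2/4)\,\alpha_k.$$
By (9), condition (a) holds. The episode is regular. ∎

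## Appendix F. Proof of Lemma 7

*(i) Two nearby models with no common optimal class.* Put $\theta^s:=(1-s)p+s\theta$ for $s\in[0,1]$. Because the supports are known, these models all have the zero pattern of $p$, and hence the same classes. The reward of each class is a continuous rational function of $s$. Call a class *flat* if this function is identically $J^\star(p)$.

The optimal classes of $p$ are flat, so $J^\star(\theta^s)\ge J^\star(p)$. Equality holds for small $s$, because $\Delta>0$ outside $Z^\star$ keeps $(J^\star(p),h)$ feasible in (3). Together with continuity at $s=1$, this gives
$$s^\star:=\inf\{s:J^\star(\theta^s)>J^\star(p)\}\in(0,1).$$

A non-flat class has reward $J^\star(p)$ for only finitely many $s$. We can therefore choose $s_-<s^\star<s_+$, arbitrarily close to $s^\star$, such that all optimal classes of $\theta^-:=\theta^{s_-}$ are flat, while $\theta^+:=\theta^{s_+}$ has $J^\star(\theta^+)>J^\star(p)$. No class is optimal for both models.

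It follows that $F:=\Delta_{\theta^-}+\Delta_{\theta^+}$ does not vanish identically on any class. Hence $\eta\cdot F\ge c$ for every unit flow of $p$. Duality and telescoping, applied to the reward $-F$, show that every policy satisfies $\mathbb E_p\sum_{t\le n}F(z(t))\ge cn-O(1)$.

By Lemma 15, there is $c_1>0$ such that, for large $n$, every stationary policy and starting state satisfy at least one of
$$\mathbb E_{\theta^-}\sum_{t\le n}\Delta_{\theta^-}(z(t))\ge c_1n,\qquad\mathbb E_{\theta^+}\sum_{t\le n}\Delta_{\theta^+}(z(t))\ge c_1n.$$
Let $E$ be the event that the first inequality holds for the policy $\sigma_{k+1}$, the starting state $x(\tau_{k+1})$, and $n=|\mathcal E_{k+1}|\ge\tau_{k+2}/2$. By (4) and uniform goodness,
$$\mathbb P_{\theta^-}(E)+\mathbb P_{\theta^+}(E^c)\le\tau_{k+2}^{-1+o(1)}.\tag{14}$$

*(ii) Change of measure.* Write $\bar\theta:=\theta^{s^\star}$. Let $\mathbb Q$ be the law of the history up to the choice of $\sigma_{k+1}$ when transitions follow $p$ before $\tau_k$ and follow $\bar\theta$ during $\mathcal E_k$. Put $\ell_\pm:=\log(d\mathbb Q/d\mathbb P_{\theta^\pm})$. By Jensen's inequality,
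$$\mathbb P_{\theta^-}(E)+\mathbb P_{\theta^+}(E^c)\ge\mathbb E_{\mathbb Q}\,e^{-\max(\ell_-,\ell_+)}\ge\exp\{-\mathbb E_{\mathbb Q}\max(\ell_-,\ell_+)\}.\tag{15}$$

Let $\omega$ be the largest absolute log-ratio between corresponding positive entries of $\bar\theta$ and $\theta^\pm$. Let $N$ count the uses of pairs outside $Z^\star$ before $\tau_{k+1}$. All the models agree on $Z^\star$, so
$$\max(\ell_-,\ell_+)\le\sum_{t<\tau_k}\log\frac{p(x(t),x(t+1),u(t))}{\bar\theta(x(t),x(t+1),u(t))}+\omega N.$$
The $\mathbb Q$-expectation of the sum is $I_p(\mathbb E_pn_k,\bar\theta)$. By convexity this is at most $I_p(\mathbb E_pn_k,\theta)$.

Applying Lemma 15 conditionally to episode $k$ gives $\mathbb E_{\mathbb Q}N=O(\mathbb E_pN)$. By (4) and $R_p(T)=O(\log T)$, it follows that $\mathbb E_{\mathbb Q}N\le A\log\tau_{k+2}$, with $A$ independent of $k$ and of $s_\pm$.

Combining (14) and (15),
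$$I_p(\mathbb E_pn_k,\theta)\ge(1-\omega A-o(1))\log\tau_{k+2}.$$
Let $k\to\infty$, and then let $s_\pm\to s^\star$, so that $\omega\to0$. ∎

## Appendix G. Auxiliary Results

The first result is a standard consequence of the Markov chain tree theorem (Anantharam and Tsoucas, 1989); see also O'Cinneide (1993).

**Lemma 11.** *Let $P$ and $P'$ be stochastic matrices on at most $|X|$ states, each with one recurrent class. If $\kappa^{-1}P\le P'\le\kappa P$ entrywise, then their stationary distributions agree entrywise within a factor $\kappa^{2|X|}$.*

*Proof.* The stationary probability of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the products of their transition probabilities. Each product, and hence the normalizing sum, changes by at most a factor $\kappa^{|X|}$. ∎

**Lemma 12.** *If $q(z)$ is $\delta$-close to $p(z)$ with $\delta\le1/2$, then uniformly in $\theta$,*
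$$(1-\delta)KL(p(z),\theta(z))-O(\delta)\le KL(q(z),\theta(z))\le(1+\delta)KL(p(z),\theta(z))+O(\delta).$$

*Proof.* Write each divergence as cross-entropy minus entropy. The cross-entropies are sums of nonnegative terms that agree within factors $1\pm\delta$. The entropies are bounded and differ by $O(\delta)$. ∎

The next proof uses the extended-MDP span argument of Jaksch et al. (2010). Let $D\ge1$ be such that, under $p$, any state can be reached from any other in expected time at most $D$.

**Lemma 13.** *For any $\theta,\theta'\in\Theta$ there is $\theta''\in\Theta$, with $\theta''(z)\in\{p(z),\theta'(z)\}$ for all $z$, such that*
$$J^\star(\theta)\le J^\star(\theta'')+D\|\theta-\theta'\|.$$
*In particular, $J^\star(\theta)\le J^\star(p)+D\|\theta-p\|$.*

*Proof.* Form an MDP with two copies of each pair $z$, with transitions $p(z)$ and $\theta'(z)$ respectively. Its optimal reward $J\le1$ is attained on a class, which uses at most one copy of each pair. Define $\theta''$ by those copies, and by $p$ elsewhere. Then $J^\star(\theta'')\ge J$.

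Let $g$ solve (3) for the doubled MDP. Then $1+g(x)\ge p(z)\cdot g$ for all $z=(x,u)$. Summing along a fastest policy from $x$ to $y$ gives $g(y)-g(x)\le D$. Since $g$ also satisfies the constraints for $\theta'$, the pair $(J+D\|\theta-\theta'\|,g)$ is feasible in (3) for $\theta$. ∎

In the last two lemmas, $N_n(z)$ counts the uses of $z$ in the first $n$ steps of a stationary policy.

**Lemma 14.** *Suppose that, from every state, the expected time to reach $x_0$ in one or more steps is at most $W$. Let $\rho$ be the stationary state-action distribution. For every starting state and every $\gamma\in(0,1/2)$, we have $|\mathbb EN_n(z)-n\rho(z)|\le2W$ and*
$$\mathbb P\big(N_n(z)<(1-2\gamma)n\rho(z)\big)\le\frac{16W^2}{\gamma^2n}+\exp\Big(-\frac{\gamma^2n\rho(z)}{16W}\Big).$$

*Proof.* Index time from zero. Let $\tau\ge1$ be the hitting time of $x_0$, and let $V$ count the uses of $z$ before $\tau$. The function $g(x):=\mathbb E_x[V-\rho(z)\tau]$ vanishes at $x_0$ and satisfies $|g|\le W$. It solves the Poisson equation for the indicator of $z$, and telescoping gives the first claim.

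We have $\tau^2\le2\sum_{t<\tau}(\tau-t)$ and $V^2\le2\sum_{t<\tau}\mathbf 1\{z(t)=z\}(\tau-t)$. By the Markov property,
$$\mathbb E\tau^2\le2W^2,\qquad\mathbb EV^2\le2(1+W)\,\mathbb EV\le4W\,\mathbb EV.$$

We may assume $\gamma n\ge4W$ and $\rho(z)>0$, since otherwise the second claim is trivial. Put $m:=\lceil(1-\gamma)n/\mathbb E_{x_0}\tau\rceil\le n$. The time needed to reach $x_0$ and complete $m$ return cycles has mean at most $(1-\gamma)n+2W\le n-\gamma n/2$, and variance at most $4W^2n$. By Chebyshev's inequality, it exceeds $n$ with probability at most $16W^2/(\gamma^2n)$.

The counts $V_1,\dots,V_m$ in these cycles are nonnegative and i.i.d., with $m\,\mathbb EV_1\ge(1-\gamma)n\rho(z)$. For such variables and any $a>0$ (Maurer, 2003),
$$\mathbb P\Big(\sum_iV_i\le m\,\mathbb EV_1-a\Big)\le\exp\Big(-\frac{a^2}{2m\,\mathbb EV_1^2}\Big).$$
Taking $a=\gamma m\,\mathbb EV_1$ completes the proof. ∎

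**Lemma 15.** *If $\theta$ and $\theta'$ have the same zero pattern, there are $\kappa$ and $n_0$ such that $\mathbb E_{\theta'}N_n(z)\le\kappa\,\mathbb E_\theta N_n(z)$ for every stationary policy, starting state, pair $z$ and $n\ge n_0$.*

*Proof.* For $\beta\in(0,1/2]$, put
$$G_\theta(\beta):=\sum_{t\ge0}(1-\beta)^t\,\mathbb P_\theta(z(t+1)=z).$$
Then $\beta G_\theta(\beta)$ is the stationary probability of $z$ in the chain that is reset to the starting state with probability $\beta$ after each step. This chain has one recurrent class. By Lemma 11, uniformly in the policy and in $\beta$,
$$G_{\theta'}(\beta)\le\kappa_1G_\theta(\beta),\qquad G_\theta(\beta/2)\le\kappa_0G_\theta(\beta),$$
where $\kappa_0=2\cdot4^{|X|}$ and $\kappa_1$ depends only on $\theta$ and $\theta'$.

Let $M:=2\log(2\kappa_0)$, $n\ge2M$ and $\beta:=M/n$. Since $1-\beta\le(1-\beta/2)^2$, the terms of $G_\theta(\beta)$ with $t\ge n$ sum to at most
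$$e^{-M/2}G_\theta(\beta/2)\le G_\theta(\beta)/2.$$
Thus $G_\theta(\beta)\le2\,\mathbb E_\theta N_n(z)$. On the other hand,
$$\mathbb E_{\theta'}N_n(z)\le(1-\beta)^{-n}G_{\theta'}(\beta)\le4^MG_{\theta'}(\beta).$$
The claim follows with $\kappa=2\cdot4^M\kappa_1$. ∎
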